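# Mixed-Effects Contextual Bandits with Learner-Composed Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-effects contextual bandit, an arm is a bundle of $m$ items with $d$-dimensional contexts, and the outcomes in a bundle share a random effect with covariance $D$. For arbitrary bundles, the minimax regret depends on $D$ only through its largest eigenvalue $\lambda_1$. We ask what changes when the learner composes the bundle itself. We take the reward to be the sum of the outcomes, assume that $D$ and the noise variance $\sigma^2$ are known, and leave the number of items unrestricted. For long horizons $T$, we show that the minimax regret is $\sqrt{dT(\sigma^2dm+\Phi)}$ up to logarithmic factors, and we determine $\Phi$ for every $D$. Let $\Lambda_r$ be the sum of the $r$ largest eigenvalues of $D$. Then $\Phi$ falls from $\lambda_1dm^2$ for arbitrary bundles to $\lambda_1m^2+d\Lambda_m$ under a matroid constraint. With obliviously chosen contexts, it is $\lambda_1m^2+m\Lambda_d+\lambda_1d$ when any $m$ distinct items may be chosen, and $\lambda_1m^2+m\Lambda_d$ when $m\ge2$ and repetition is allowed. Two algorithms, both polynomial in the number of items, attain these rates by using the items of a bundle as controls for one another. Rules that score each item separately remain at the rate for arbitrary bundles in the worst case.

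## Introduction

A recommender that shows several movies to one user receives ratings that are all affected by the user's taste and mood. A clinic that treats several patients in one session observes outcomes that are all affected by the session. In both cases the decision maker usually has some say over what goes together. The recommender picks the movies from a catalog, and the clinic assigns a treatment to each patient. Classical experimental design uses this freedom to make shared disturbances cancel (Fisher 1935).

Lee et al. (2024) formulated such feedback as a *mixed-effects contextual bandit*, based on the linear mixed model of Laird and Ware (1982). Their learner chooses among ready-made bundles. For the sum of the $m$ outcomes, their algorithm `ME-CUCB` has regret $\tilde O(d\sqrt{m(m\lambda_1+\sigma^2)T})$, and they give a matching lower bound. The rate involves neither the dimension $k$ of the random effect nor any eigenvalue of $D$ other than $\lambda_1$. In the hard instance, however, all rows of a bundle are identical, so every outcome in a round repeats the same disturbance. A learner that could mix items would not have to play such bundles.

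In this paper, we ask how much of the cost of the random effects remains when the learner composes the bundle. For known $D$ and $\sigma^2$ and long horizons, the minimax regret is $\sqrt{dT(\sigma^2dm+\Phi)}$ up to logarithmic factors, with $\Phi$ given in Table 1.

| Feasible bundles | $\Phi$ | Contexts | Upper bound |
|---|---|---|---|
| Arbitrary family | $\Phi_{\rm arb}=\lambda_1dm^2$ | adaptive or oblivious | Lee et al. (2024) |
| Bases of a matroid | $\Phi_{\rm mat}=\lambda_1m^2+d\Lambda_m$ | adaptive or oblivious | Theorem 3 |
| Any $m$ distinct items | $\Phi_{\rm top}=\lambda_1m^2+m\Lambda_d+\lambda_1d$ | oblivious | Theorem 5 |
| Any $m\ge2$ items, with repetition | $\Phi_{\rm rep}=\lambda_1m^2+m\Lambda_d$ | oblivious | Theorem 5 |

*Table 1: The random-effect term in the minimax regret. The number of items is unrestricted. The lower bounds are in Theorem 6.*

The rest of the spectrum now matters, and it enters in two different ways. Under a matroid constraint, the top $m$ eigenvalues are charged $d$ times. Under free choice, the top $d$ eigenvalues are charged $m$ times.

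The difficulty is that the information supplied by an item depends on the other items in its bundle. Two items can each be almost useless alone and very informative together. Confidence bounds computed item by item do not detect this, so both the selection rule and its analysis have to change.

### Contributions

- For matroid constraints, we propose `ME-IUCB`, which computes the exploration bonus of an item after regressing it on the items already chosen (Theorem 3). For every $D$, it reduces the random-effect part of the regret bound by a factor of at least $\sqrt{\min(m,d)/2}$, up to logarithmic factors.
- We prove a geometric dichotomy (Proposition 2). A set of candidates has small Gaussian width unless the bundle is already informative or can be improved by adding one or two of them.
- We use the dichotomy in `ME-PE`, which attains the last two rows of Table 1 for oblivious contexts (Theorem 5).
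- We prove lower bounds for every $D$ and $\sigma^2$ that match all four rows up to logarithmic factors for long horizons (Theorem 6). We also show that item-by-item scoring rules, including `ME-CUCB`, gain nothing from composition in the worst case (Proposition 7).

## Related Works

Qin, Chen, and Zhu (2014) introduced contextual combinatorial bandits and the algorithm `C²UCB`. Takemura et al. (2021) obtained the optimal rate $\tilde O(\sigma d\sqrt{mT}+dm)$. We read their noise condition as independence within a round, which is the case $D=0$. By Theorem 6, sub-Gaussianity of each outcome separately cannot give this rate when $m\gg d$. Qin and Zhang (2026) treat general reward classes. For linear rewards and $N$ items their bound is $\tilde O(\sqrt{mNdT})$, whereas ours do not depend on $N$. Ezer, Peled-Cohen, and Mansour (2026) study linear bandits with parameter noise, which is a random coefficient model with one outcome per round.

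Several of our tools have well-known origins.

- The regression of one outcome on the others is best linear unbiased prediction (Henderson 1975).
- Pairs of observations are used to cancel a common disturbance in two-point feedback (Agarwal, Dekel, and Xiao 2010) and in bias-robust optimization (Kirschner and Krause 2021). There, cancellation needs no search. Here, each item has its own loading on the random effect, and the learner must find items whose loadings nearly agree.
- Desautels, Krause, and Burdick (2014) update the bonus while a batch is assembled. They update the posterior variance under independent noise, whereas we modify the context vector.
- The exchange argument for matroids is from Kveton et al. (2014), and the use of levels to obtain independence is from Auer (2002) and Chu et al. (2011).
- Charging regret to online prediction error follows Foster and Rakhlin (2020), and using Gaussian width in design follows Katz-Samuels et al. (2020).

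**Distinction From Covariance-Dependent Semi-Bandits.** Degenne and Perchet (2016) and Zhou et al. (2024) also give regret bounds that depend on a covariance matrix. They consider a fixed set of items with one unknown mean per item, and their bounds sum covariances over items. Our items change between rounds and share a regression parameter, and our bounds depend only on $d$, $m$, $T$, $\sigma^2$ and the spectrum of $D$. We know of no earlier result that gives the last three rows of Table 1.

## Problem Setting and Assumptions

### Composed-Bundle Problem

In round $t\in[T]$, the learner sees a finite set $E_t$ of items and a family of feasible $m$-element subsets of $E_t$. Item $i$ has contexts $x_i\in\mathbb R^d$ and $z_i\in\mathbb R^k$, and mean $\mu_i=x_i^\top\beta$. For an ordered set $S$ of items, let $X_S$ and $Z_S$ have rows $x_i^\top$ and $z_i^\top$. The learner chooses and orders a feasible bundle $S_t$ and observes
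$$Y_t=X_{S_t}\beta+\eta_t,\qquad \eta_t=Z_{S_t}\gamma_t+e_t .$$
The regret is $R(T)=\sum_t\texttt{regret}(t)$, where
$$\texttt{regret}(t)=\max_{S\text{ feasible}}\sum_{i\in S}\mu_i-\sum_{i\in S_t}\mu_i .$$
This is the model of Lee et al. (2024), with the feasible bundles as arms and the sum as the reward function.

We consider four nested classes of problems.

- **arb:** the feasible family is arbitrary.
- **mat:** the feasible bundles are the bases of a matroid of rank $m$. An example is choosing one treatment for each of $m$ patients.
- **top:** every $m$-element subset is feasible.
- **rep:** as in top, and each context pair $(x,z)$ that occurs in $E_t$ occurs at least $m$ times. This is selection with repetition.

### Assumptions

**Assumption 1** (Boundedness). The vectors $\beta$, $x_i$ and $z_i$ have Euclidean norm at most $1$.

**Assumption 2** (Sub-Gaussianity). The learner knows $T\ge2$, $\sigma>0$ and a nonzero positive semidefinite matrix $D$ such that, conditionally on the past and on $S_t$,
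$$\mathbb E\exp(u^\top\gamma_t+v^\top e_t)\le\exp\big(\tfrac12u^\top Du+\tfrac12\sigma^2\|v\|^2\big)\quad\text{for all }u\in\mathbb R^k,\ v\in\mathbb R^m .$$

**Assumption 3** (Obliviousness). The item sets and their contexts are fixed before the first round, although they are revealed one round at a time. The pairs $(\gamma_t,e_t)$ are independent across rounds and independent of the learner's randomization.

Among the upper bounds, only Theorem 5 uses Assumption 3. The matrix $D$ need only be an upper bound. For instance, if the random effect is Gaussian with variance at most $\lambda$ in every direction, one may take $D=\lambda I_k$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $D$, with $\lambda_j=0$ for $j>k$. Put
$$\Lambda_r=\sum_{j\le r}\lambda_j,\qquad \Gamma=1+d\log\Big(1+\frac{mT}{\sigma^2d}\Big).$$
The notation $\tilde O$ hides logarithmic factors in $T$, $m$ and $1/\sigma$.

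### Weighted Least Squares and Innovations

For a set $S$ of items and a positive definite matrix $B$, define
$$V_S=Z_SDZ_S^\top+\sigma^2I,\qquad J(S)=X_S^\top V_S^{-1}X_S,\qquad g_B(S)=\operatorname{tr}(B^{-1}J(S)),$$
with $J(\emptyset)=0$. We call $g_B(S)$ the *gain* of $S$. Given outcomes $Y_P$ on a collection of sets $P$ from different rounds, the weighted least-squares estimator is
$$\hat\beta=B^{-1}\sum_PX_P^\top V_P^{-1}Y_P,\qquad B=I_d+\sum_PJ(P).\tag{1}$$

For $i\notin S$, let $w=V_S^{-1}Z_SDz_i$. These are the coefficients for predicting the error of item $i$ from the errors in $S$. The *innovation* of $i$ given $S$, and its variance, are
$$\tilde x_{i|S}=x_i-X_S^\top w,\qquad s^2_{i|S}=\sigma^2+z_i^\top Dz_i-w^\top V_Sw .$$

**Proposition 1.** *Let $i,i'\notin S$ be distinct items.*

*(a) We have $J(S\cup\{i\})=J(S)+\tilde x_{i|S}\tilde x_{i|S}^\top/s_{i|S}^2$ and $0<s_{i|S}^2\le\sigma^2+\lambda_1$.*

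*(b) We have $x_i-\tilde x_{i|S}=K_SD^{1/2}z_i$ for a matrix $K_S$ with $K_SK_S^\top\preceq J(S)$.*

*(c) The difference $y=\tilde x_{i|S}-\tilde x_{i'|S}$ satisfies*
$$yy^\top\preceq\big(2\sigma^2+\|z_i-z_{i'}\|_D^2\big)\big(J(S\cup\{i,i'\})-J(S)\big).$$

*(d) For any ordered bundle $(i_1,\dots,i_m)$,*
$$\sum_{j=1}^m s^2_{i_j|\{i_1,\dots,i_{j-1}\}}\le2(m\sigma^2+\Lambda_m).$$

Part (d) is the source of $\Lambda_m$: within a round, each direction of the random effect is paid for only once. All proofs are in the appendix.

## Algorithm

### `ME-IUCB` for Matroid Constraints

Mixed-Effects Innovation UCB builds the bundle greedily. The estimated mean of an item uses its context, while the bonus uses its innovation.

> **Algorithm 1: `ME-IUCB`**
>
> Set $\alpha=1+\sqrt{\Gamma+2\log T}$. In each round $t$:
>
> 1. Compute $\hat\beta_{t-1}$ and $B_{t-1}$ by (1) from $S_1,\dots,S_{t-1}$. Set $S=\emptyset$.
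> 2. Repeat $m$ times: among the items $i\notin S$ for which $S\cup\{i\}$ is independent, append to $S$ one that maximizes
> $$U(i|S)=x_i^\top\hat\beta_{t-1}+\alpha\|\tilde x_{i|S}\|_{B_{t-1}^{-1}}.$$
> 3. Play $S_t=S$.

### `ME-PE` for Free Selection

When every subset is feasible, the learner can also search for informative pairs. Put
$$\rho^2=\sigma^2d+\Lambda_d .$$
For a finite set $W\subset\mathbb R^d$, let $\operatorname{rad}(W)=\max_{v\in W}\|v\|$ and $\operatorname{width}(W)=\mathbb E\max_{v\in W}v^\top G$, where $G$ is standard Gaussian.

**Proposition 2.** *Let $B\succ0$ and $\varepsilon>0$, and let $P$ and $A\neq\emptyset$ be disjoint finite sets of items. Suppose that $\lambda_1g_B(P)\le\varepsilon^2$ and that*
$$g_B(P\cup Q)-g_B(P)\le\varepsilon^2/\rho^2\quad\text{for all }Q\subseteq A\text{ with }|Q|\le2 .$$
*Then $W=\{B^{-1/2}x_i:i\in A\}$ has $\operatorname{rad}(W)\le2\varepsilon$ and $\operatorname{width}(W)\le6\varepsilon$.*

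If no pair is informative, then items with similar loadings $z_i$ have similar innovations. The candidates are then no more complex than their loadings, however many there are.

Mixed-Effects Paired Elimination applies this test at $L=\lceil\log_2T\rceil$ levels, with accuracies $\varepsilon_\ell=2^{-\ell}$. Each level has its own data, from which $\hat\beta_\ell$ and $B_\ell$ are computed by (1). Write $g_\ell=g_{B_\ell}$. Let $\omega=(8C_1+2)\sqrt{\log(2LT)}$, where $C_1$ is the absolute constant in (5) below.

During a round, $A$ is the set of candidates and $r$ is the number of free positions. To *take* an item is to move it from $A$ to the first free position. All ties and arbitrary choices follow a fixed order.

> **Algorithm 2: `ME-PE`**
>
> In each round $t$:
>
> 1. Set $A=E_t$ and $P_1=\dots=P_L=\emptyset$.
> 2. For $\ell=1,\dots,L$, as long as $r>0$:
>    - **(a)** While $r\ge2$, $\lambda_1g_\ell(P_\ell)\le\varepsilon_\ell^2$, and some $Q\subseteq A$ with $|Q|\le2$ has $g_\ell(P_\ell\cup Q)-g_\ell(P_\ell)>\varepsilon_\ell^2/\rho^2$: take $Q$ and add it to $P_\ell$.
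>    - **(b)** If $\lambda_1g_\ell(P_\ell)>\varepsilon_\ell^2$: take $r$ arbitrary items.
>    - **(c)** If $r=1$ and some $i\in A$ has $\|x_i\|^2_{B_\ell^{-1}}>\varepsilon_\ell^2/d$: take $i$ and add it to $P_\ell$.
>    - **(d)** If $r\ge1$: let $h$ be the $r$-th largest of the values $\hat\mu_i=x_i^\top\hat\beta_\ell$, $i\in A$. Take the items with $\hat\mu_i>h+2\omega\varepsilon_\ell$. Discard those with $\hat\mu_i<h-2\omega\varepsilon_\ell$.
> 3. Take $r$ arbitrary items and play the bundle.
> 4. Draw a label $\kappa_t$ uniformly from $[L]$. Add $P_{\kappa_t}$ and its outcomes to the data of level $\kappa_t$.

In one round, Algorithm 1 evaluates at most $m|E_t|$ indices and Algorithm 2 evaluates $O((m+L)|E_t|^2)$ gains.

## Regret Analysis

### Why Does the Usual Optimism Argument Not Apply?

The index $U(i|S)$ is not an upper confidence bound, because it ignores the uncertainty along $x_i-\tilde x_{i|S}$. Restoring that uncertainty through the confidence ellipsoid would cost a factor $\sqrt d$ in the term $m\sqrt{\lambda_1dT}$. By Proposition 1(b), however, the ignored error is controlled by the prediction error on the bundle that is actually played. The squares of these prediction errors sum to $\tilde O(d)$ in expectation, with no confidence radius involved.

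For Algorithm 2, a bound on Gaussian width is useful only if the candidates are independent of the estimation error. The usual separation into levels does not ensure this, since all levels share $\gamma_t$ within a round. The label $\kappa_t$ assigns each round's noise to a single level, at a logarithmic cost.

### Regret Bound of `ME-IUCB` (Algorithm 1)

**Theorem 3.** *Under Assumptions 1 and 2, for problems in class* mat *with possibly adaptive contexts, Algorithm 1 satisfies*
$$\mathbb ER(T)\le4\alpha\sqrt{(m\sigma^2+\Lambda_m)\Gamma T}+2m\sqrt{2\lambda_1\Gamma T}+4m\Gamma+2m .$$
*In particular, $\mathbb ER(T)=\tilde O\big(\sqrt{dT(\sigma^2dm+\Phi_{\rm mat})}+dm\big)$.*

Since $\Phi_{\rm mat}\le\lambda_1m(m+d)$, we have $\Phi_{\rm arb}/\Phi_{\rm mat}\ge\min(m,d)/2$ for every $D$. An improvement of the same kind holds for the nonlinear rewards of Lee et al. (2024), provided that they are symmetric.

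**Corollary 4.** *In the setting of Theorem 3, let the reward of a bundle be $f(X_S\beta)$, where $f$ is symmetric, coordinatewise nondecreasing and $L_f$-Lipschitz in the Euclidean norm. Then Algorithm 1 has expected regret*
$$\tilde O\Big(L_f\sqrt{dT\big(\sigma^2d+\lambda_1(d+m)\big)}+L_fd\sqrt m\Big).$$

The corresponding bound for `ME-CUCB` has $dm$ in place of $d+m$.

### Regret Bound of `ME-PE` (Algorithm 2)

**Theorem 5.** *Under Assumptions 1–3, Algorithm 2 satisfies*
$$\mathbb ER(T)\le C\omega L^{3/2}\sqrt{(\sigma^2dm+\Phi)\Gamma T}+C\omega Lm\Gamma=\tilde O\big(\sqrt{dT(\sigma^2dm+\Phi)}+dm\big)$$
*for an absolute constant $C$. Here $\Phi=\Phi_{\rm top}$ for class* top*, and $\Phi=\Phi_{\rm rep}$ for class* rep *with $m\ge2$.*

The extra term $\lambda_1d$ for distinct items comes from rounds in which $m-1$ items are clearly best. Only one position is then contested, and forming a pair would displace a clearly better item.

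### Matching Lower Bounds

**Theorem 6.** *Fix $d$, $k$, $m$, $D$, $\sigma$ and one of the four classes, and let $\Phi$ be its entry in Table 1. Let $T\ge T_0=4d^2(\sigma^2+\lambda_1+\lambda_1^3/\sigma^4)$. For every algorithm, there is a problem in the class that satisfies Assumptions 1–3, has $\gamma_t\sim\mathcal N(0,D)$ and $e_t\sim\mathcal N(0,\sigma^2I_m)$, has at most $m2^d$ items per round, and gives*
$$\mathbb ER(T)\ge c\sqrt{\frac{dT(\sigma^2dm+\Phi)}{\log(ed)}},$$
*where $c>0$ is an absolute constant.*

The logarithm is needed only for the term $m\Lambda_d$. The additive term $dm$ in the upper bounds is dominated once $T\ge d/\lambda_1$. Table 1 therefore gives the minimax regret, up to logarithmic factors, for all $T\ge\max(T_0,d/\lambda_1)$.

Call an algorithm an *index rule* if it scores each item separately, gives equal scores to items with equal contexts, and plays the $m$ highest-scoring items. We assume that ties are broken by a fixed order on contexts. For the sum reward in class rep, `C²UCB` and `ME-CUCB` are index rules.

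**Proposition 7.** *For $T\ge T_0$ and every index rule, there is a problem in class* rep *that satisfies Assumptions 1–3 and gives $\mathbb ER(T)\ge\frac14\sqrt{dT\,\Phi_{\rm arb}}$.*

## Examples

We evaluate the rates for $D=\lambda I_k$, oblivious contexts and long horizons, ignoring logarithmic factors.

**A second item.** Allow repetition and let $k\le d$. With $m=1$, the minimax regret is $\sigma d\sqrt T+d\sqrt{\lambda T}$, even if $k=1$. With $m=2$, it is $\sigma d\sqrt T+\sqrt{\lambda kdT}$. One extra item per round thus replaces a factor $\sqrt d$ by $\sqrt k$ in the cost of the random effects.

**Four different rates.** Let $\lambda=1$, $k=m=d^{1/4}$ and $\sigma^2=d^{-3/4}$. The four rows of Table 1 give $d^{5/4}\sqrt T$, $d^{9/8}\sqrt T$, $d\sqrt T$ and $d^{3/4}\sqrt T$.

**High-dimensional random effects.** If $k\ge\max(d,m)$, the last three rows all have $\Phi$ of order $\lambda m(m+d)$. Composition still helps, but free selection is no better than a matroid constraint.

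## Conclusion

We determined the long-horizon minimax regret of mixed-effects contextual bandits with known covariance, up to logarithmic factors, under three standard ways of composing a bundle. The rates depend on partial sums of the eigenvalues of $D$, and attaining them requires choosing the items jointly.

Our algorithms use a known upper bound on $D$ and do not estimate it. We prove the last two rows of Table 1 only for oblivious contexts; for adaptive contexts, the bound of Theorem 3 still applies. We have not determined the rates for short horizons or for a small number of items.

## Appendix

### Proof of Proposition 1

Let $Q$ be disjoint from $S$, and let $\tilde X_Q$ have rows $\tilde x_{i|S}^\top$ for $i\in Q$. The Schur complement
$$\Sigma_Q=V_Q-Z_QDZ_S^\top V_S^{-1}Z_SDZ_Q^\top$$
satisfies $0\prec\Sigma_Q\preceq V_Q$. Block inversion of $V_{S\cup Q}$ gives
$$J(S\cup Q)-J(S)=\tilde X_Q^\top\Sigma_Q^{-1}\tilde X_Q .$$
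Taking $Q=\{i\}$ proves (a). It also follows that $J$ is monotone under inclusion.

For (b), take $K_S=X_S^\top V_S^{-1}Z_SD^{1/2}$ and use $Z_SDZ_S^\top\preceq V_S$.

For (c), take $Q=\{i,i'\}$ and $a=(1,-1)^\top$. Cauchy–Schwarz gives $aa^\top\preceq(a^\top\Sigma_Qa)\Sigma_Q^{-1}$. Moreover, $a^\top\Sigma_Qa\le a^\top V_Qa=2\sigma^2+\|z_i-z_{i'}\|_D^2$. Multiply by $\tilde X_Q^\top$ on the left and $\tilde X_Q$ on the right.

For (d), let $S=(i_1,\dots,i_m)$ and let $s_j^2$ be the $j$-th term of the sum. Stack $D^{1/2}Z_S^\top$ on top of $\sigma I_m$. The resulting columns $c_1,\dots,c_m\in\mathbb R^{k+m}$ have Gram matrix $V_S$. Gram–Schmidt therefore yields orthonormal vectors $q_j=(q_j',q_j'')$ with
$$s_j=c_j^\top q_j\le\|D^{1/2}q_j'\|+\sigma .$$
Ky Fan's maximum principle, applied to $\operatorname{diag}(D,0)$, gives $\sum_j\|D^{1/2}q_j'\|^2\le\Lambda_m$. Square and sum. ∎

### Proof of Proposition 2

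Put $\tau=\varepsilon/\rho$, $v_i=B^{-1/2}\tilde x_{i|P}$ and $K=B^{-1/2}K_P$. By Proposition 1(b),
$$B^{-1/2}x_i=v_i+KD^{1/2}z_i,\qquad \|K\|_F^2\le g_B(P).$$
The vectors $KD^{1/2}z_i$ have radius and width at most $\sqrt{\lambda_1}\|K\|_F\le\varepsilon$. By Proposition 1(a), $\|v_i\|^2\le(\sigma^2+\lambda_1)\tau^2\le\varepsilon^2$. This proves the bound on the radius.

It remains to bound the width of $\{v_i\}$. Let $D'$ be $D$ with all but its $d$ largest eigenvalues set to zero, so that $D\preceq D'+\lambda_{d+1}I_k$. Put $u_i=\tau D'^{1/2}z_i$ and $a^2=\tau^2(2\sigma^2+4\lambda_{d+1})$. Since $d\lambda_{d+1}\le\Lambda_d$, we have $a\sqrt d\le2\varepsilon$. By Proposition 1(c),
$$\|v_i-v_{i'}\|^2\le a^2+\|u_i-u_{i'}\|^2\quad\text{for all }i,i'\in A .$$

Choose a maximal set $N\subseteq A$ such that $\|u_i-u_{i'}\|\ge a$ for distinct $i,i'\in N$. On $N$ we have $\|v_i-v_{i'}\|\le\sqrt2\|u_i-u_{i'}\|$.

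The Sudakov–Fernique inequality (Vershynin 2018, Theorem 7.2.11) states that, of two centered Gaussian processes, the one with smaller increment variances has the smaller expected maximum. Hence
$$\operatorname{width}\{v_i:i\in N\}\le\sqrt2\operatorname{width}\{u_i:i\in N\}\le\sqrt2\,\tau\sqrt{\operatorname{tr}D'}\le\sqrt2\,\varepsilon .$$
By maximality, every $v_i$ is within $\sqrt2a$ of some $v_{i'}$ with $i'\in N$. This adds at most $\sqrt2a\sqrt d\le2\sqrt2\varepsilon$ to the width. Altogether, $\operatorname{width}(W)\le(1+3\sqrt2)\varepsilon\le6\varepsilon$. ∎

### Proofs of Theorem 3 and Corollary 4

Write $J_t=J(S_t)$, $g_t=g_{B_{t-1}}(S_t)$, $\Delta_t=\hat\beta_t-\beta$ and $M_t=B_{t-1}^{-1/2}J_tB_{t-1}^{-1/2}$. We use three estimates.

**Total gain.** We have $\log\det(I+M_t)\ge\log(1+g_t)\ge\frac12\min(1,g_t)$ and $\operatorname{tr}J_t\le m/\sigma^2$. Therefore
$$\sum_t\min(1,g_t)\le2\log\det B_T\le2(\Gamma-1).\tag{2}$$
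This holds for any sequence of sets of at most $m$ items.

**Confidence ellipsoid.** Let $\xi_t=X_{S_t}^\top V_{S_t}^{-1}\eta_t$. Assumption 2 gives
$$\mathbb E[\exp(u^\top\xi_t)\mid\text{past},S_t]\le\exp\big(\tfrac12\|u\|_{J_t}^2\big)\quad\text{for all }u .$$
This is the only property of the noise used by the method of mixtures (Abbasi-Yadkori, Pál, and Szepesvári 2011, Theorem 1). That method gives, with probability at least $1-1/T$ and for all $t$,
$$\Big\|\sum_{t'\le t}\xi_{t'}\Big\|^2_{B_t^{-1}}\le\log\det B_t+2\log T .$$
Since $B_t\Delta_t=\sum_{t'\le t}\xi_{t'}-\beta$, on this event $\|\Delta_t\|_{B_t}\le\alpha$ for all $t$.

**Prediction error.** The following is the usual potential argument for online ridge regression (Azoury and Warmuth 2001). We have $B_t\Delta_t=B_{t-1}\Delta_{t-1}+\xi_t$, where $\xi_t$ has conditional mean zero and conditional covariance at most $J_t$. Hence
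$$\mathbb E\big[\|\Delta_t\|_{B_t}^2\mid\text{past},S_t\big]\le\|\Delta_{t-1}\|^2_{B_{t-1}}-\big\|B_{t-1}^{1/2}\Delta_{t-1}\big\|^2_{M_t(I+M_t)^{-1}}+\operatorname{tr}\big(M_t(I+M_t)^{-1}\big).$$
The last term is at most $\log\det(I+M_t)$. If $g_t\le1$, then $M_t\preceq I$, so the subtracted term is at least $\frac12\|\Delta_{t-1}\|_{J_t}^2$. Summing over $t$ and using $\|\Delta_0\|^2_{B_0}\le1$ gives
$$\mathbb E\sum_{t:\,g_t\le1}\|\Delta_{t-1}\|_{J_t}^2\le2\Gamma .\tag{3}$$

**One round.** Let $S_t=(i_1,\dots,i_m)$ and $S^j=\{i_1,\dots,i_{j-1}\}$. An optimal base can be ordered as $(i_1^*,\dots,i_m^*)$ so that $i_j^*$ is eligible at step $j$. To see this, work backwards from $j=m$. The $j$ optimal items not yet assigned form an independent set larger than $S^j$, so one of them augments $S^j$.

Put $\zeta_t=\sqrt{\lambda_1}\|\Delta_{t-1}\|_{J_t}$. On the confidence event, Proposition 1(b) and $J(S^j)\preceq J_t$ give
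$$|x_i^\top\Delta_{t-1}|\le\alpha\|\tilde x_{i|S^j}\|_{B_{t-1}^{-1}}+\zeta_t\quad\text{for all }i\notin S^j .$$
Since $U(i_j^*|S^j)\le U(i_j|S^j)$, it follows that
$$\mu_{i_j^*}-\mu_{i_j}\le2\alpha\|\tilde x_{i_j|S^j}\|_{B_{t-1}^{-1}}+2\zeta_t .\tag{4}$$
By Proposition 1(a), $\sum_j\|\tilde x_{i_j|S^j}\|^2_{B_{t-1}^{-1}}/s^2_{i_j|S^j}=g_t$. Cauchy–Schwarz and Proposition 1(d) now give
$$\texttt{regret}(t)\le2\alpha\sqrt{2(m\sigma^2+\Lambda_m)g_t}+2m\zeta_t .$$

**Summation.** Sum over the rounds with $g_t\le1$, using Cauchy–Schwarz, (2) and (3). This gives the first two terms of Theorem 3. By (2), at most $2\Gamma$ other rounds remain, and each costs at most $2m$. Failure of the confidence event contributes at most $2m$ in expectation. ∎

For Corollary 4, apply (4) to a base that is optimal for $f$. By symmetry, monotonicity and the Lipschitz property, the regret of the round is at most $L_f$ times the Euclidean norm of the vector of right-hand sides of (4). Since $s^2_{i_j|S^j}\le\sigma^2+\lambda_1$, that norm is at most
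$$2\alpha\sqrt{(\sigma^2+\lambda_1)g_t}+2\sqrt m\,\zeta_t .$$
No round costs more than $2L_f\sqrt m$. Sum as before. ∎

The same estimates recover the first row of Table 1. We have $X_{S_t}^\top X_{S_t}\preceq(m\lambda_1+\sigma^2)J_t$, so ordinary optimism gives $\texttt{regret}(t)\le2\alpha\sqrt{m(m\lambda_1+\sigma^2)g_t}$ for any feasible family.

### Proof of Theorem 5

We use the tail form of Talagrand's comparison inequality (Vershynin 2018, Section 8.6). There is an absolute constant $C_1$ with the following property. If $\mathbb E\exp(u^\top\xi)\le\exp(\|u\|^2/2)$ for all $u$, and $W$ is a fixed finite set, then with probability at least $1-\delta$,
$$\max_{v\in W}|v^\top\xi|\le C_1\Big(\operatorname{width}(W)+\operatorname{rad}(W)\sqrt{\log(2/\delta)}\Big).\tag{5}$$

The algorithm is well defined. Step (d) takes fewer than $r$ items and discards none of the $r$ items with the largest estimates, so $|A|\ge r$ always holds.

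**Step 1: independence.** Let $\mathcal G_\ell$ be generated by all labels and by the pairs $(\gamma_t,e_t)$ with $\kappa_t<\ell$. We claim that, in every round, the following are $\mathcal G_\ell$-measurable:

- the candidates and the partial bundle on entering level $\ell$;
- the matrix $B_\ell$;
- all choices in steps (a)–(c) of level $\ell$, including the positions of the items in $P_\ell$.

We use induction on $\ell$, and on $t$ for fixed $\ell$. The entry state at level $1$ is deterministic by Assumption 3. Steps (a)–(c) use only the entry state, the contexts and $B_\ell$. The matrix $B_\ell$ is determined by the labels and the earlier sets $P_\ell$. Step (d) additionally uses $\hat\beta_\ell$, which involves further noise only from rounds labeled $\ell$. Thus the entry state at level $\ell+1$ is $\mathcal G_{\ell+1}$-measurable, and the claim follows.

Given $\mathcal G_\ell$, the noise pairs of the rounds labeled $\ell$ are independent and have their original laws. In a fixed round we can therefore write
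$$B_\ell^{1/2}(\hat\beta_\ell-\beta)=\xi-B_\ell^{-1/2}\beta,\qquad \xi=B_\ell^{-1/2}\sum_PX_P^\top V_P^{-1}\eta_P,$$
where $P$ runs over the data of level $\ell$ and $\eta_P=Y_P-X_P\beta$. Since $\sum_PJ(P)\preceq B_\ell$, the vector $\xi$ satisfies the hypothesis of (5) conditionally on $\mathcal G_\ell$. Also, $\|B_\ell^{-1/2}\beta\|\le1$.

**Step 2: accuracy.** Suppose that step (d) of level $\ell$ is executed, and let $W=\{B_\ell^{-1/2}x_i:i\in A\}$. This event and this set are $\mathcal G_\ell$-measurable.

- If $r\ge2$, then (b) was not triggered and (a) ended because no suitable $Q$ exists. Proposition 2 applies.
- If $r=1$, then (c) was not triggered. Hence $\operatorname{rad}(W)\le\varepsilon_\ell/\sqrt d$ and $\operatorname{width}(W)\le\varepsilon_\ell$.

In both cases, (5) with $\delta=1/(LT)$ gives
$$|\hat\mu_i-\mu_i|\le\omega\varepsilon_\ell\quad\text{for all }i\in A\tag{6}$$
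with conditional probability at least $1-1/(LT)$.

Call a round *accurate* if (6) holds at every execution of (d). Each round is accurate with probability at least $1-1/T$. Inaccurate rounds therefore contribute at most $2m$ to the expected regret.

**Step 3: regret of an accurate round.** Let $\Psi$ be the sum of the means of the items taken so far, plus the sum of the $r$ largest means in $A$. During the round, $\Psi$ moves from the optimal value to the value of $S_t$. Taking an item lowers $\Psi$ by at most the range of the means in $A$.

In step (d), $h$ is within $\omega\varepsilon_\ell$ of the $r$-th largest mean in $A$. The items taken have means strictly above that mean, and the items discarded have means strictly below it. So $\Psi$ does not change. The remaining means lie within $3\omega\varepsilon_\ell$ of $h$.

The range during level $\ell$ is therefore at most $12\omega\varepsilon_\ell$. This also holds for $\ell=1$, where the range is at most $2$. Let $n_\ell^a$, $n_\ell^b$ and $n_\ell^c$ count the items taken in steps (a), (b) and (c) of level $\ell$. Since $\varepsilon_L\le1/T$,
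$$\texttt{regret}(t)\le12\omega\sum_\ell\varepsilon_\ell(n_\ell^a+n_\ell^b+n_\ell^c)+6\omega m/T .\tag{7}$$

**Step 4: charging items to gain.** Let $g=g_{t,\ell}$ be the final value of $g_\ell(P_\ell)$ in round $t$, before the data are updated.

Each pass of (a) takes at most two items and raises the gain by more than $\varepsilon_\ell^2/\rho^2$. Hence $n_\ell^a\le\min(m,2\rho^2g/\varepsilon_\ell^2)$.

Step (b) takes items only if $\lambda_1g>\varepsilon_\ell^2$.

If (c) takes $i$, monotonicity of $J$ gives $g\ge g_\ell(\{i\})>\varepsilon_\ell^2/(d(\sigma^2+\lambda_1))$.

Consequently,
$$\varepsilon_\ell n_\ell^a\le\rho\sqrt{2mg},\qquad \varepsilon_\ell n_\ell^b\le m\sqrt{\lambda_1g},\qquad \varepsilon_\ell n_\ell^c\le\sqrt{d(\sigma^2+\lambda_1)g}.$$
Their sum is at most $H\sqrt g$, where $H=3\sqrt{\sigma^2dm+\Phi_{\rm top}}$. It is also at most $m\varepsilon_\ell$, and we use this second bound when $g>1$.

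The label $\kappa_t$ is independent of $g_{t,\ell}$. Applying (2) to the data of level $\ell$ gives
$$\mathbb E\sum_t\min(1,g_{t,\ell})=L\,\mathbb E\sum_{t:\,\kappa_t=\ell}\min(1,g_{t,\ell})\le2L\Gamma .$$
Summing (7) over $t$ and using Cauchy–Schwarz, we obtain
$$\mathbb ER(T)\le12\omega\big(LH\sqrt{2L\Gamma T}+2Lm\Gamma\big)+6\omega m+2m .$$
This proves the theorem for class top.

**Step 5: repetition.** In class rep, each context pair present in $A$ always has at least $r$ copies in $A$. Indeed, taking an item lowers $r$ by one, and discarding removes all copies at once. No estimate can then exceed $h$, so step (d) takes nothing.

Suppose that $n_\ell^c=1$. The other $m-1\ge1$ items must have been taken in step (a) at levels $\ell'\le\ell$, where $\varepsilon_{\ell'}\ge\varepsilon_\ell$. Since (c) takes at most one item per round,
$$\sum_\ell\varepsilon_\ell n_\ell^c\le\sum_\ell\varepsilon_\ell n_\ell^a .$$
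We may thus replace $n_\ell^a+n_\ell^c$ by $2n_\ell^a$ in (7). Step 4 then applies with
$$H=2\rho\sqrt{2m}+m\sqrt{\lambda_1}\le4\sqrt{\sigma^2dm+\Phi_{\rm rep}}$$
and with $2m\varepsilon_\ell$ in place of $m\varepsilon_\ell$. ∎

### Proofs of Theorem 6 and Proposition 7

Throughout, $\gamma_t$ and $e_t$ are independent Gaussian vectors as in Theorem 6. We adapt the hypercube argument of Lattimore and Szepesvári (2020, Theorem 24.1).

**Lemma 8.** *Fix integers $1\le q\le d'\le d$, a number $\bar g>0$, and weights $a_j\ge0$ with sum $M$. Put $\theta=\frac12\sqrt{d'/(T\bar g)}$. Let $\beta_1,\dots,\beta_{d'}$ be independent and uniform on $\{\pm\theta\}$, with the other coordinates of $\beta$ fixed. Let the items of round $t$ be determined by a uniformly random $q$-subset $C_t\subseteq[d']$, independent of $\beta$ and the past. Suppose that:*

*(H1) Every feasible bundle determines sign vectors $b_j\in\{\pm1\}^{C_t}$ such that*
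$$\texttt{regret}(t)\ge\frac{2\theta}{\sqrt q}\sum_ja_j\,\#\{c\in C_t:b_{jc}\ne\operatorname{sign}\beta_c\}.$$

*(H2) The algorithm satisfies $\mathbb E\sum_t\sum_{c\le d'}J(S_t)_{cc}\le T\bar g$.*

*Then, averaging also over $\beta$ and the sets $C_t$,*
$$\mathbb ER(T)\ge\frac M4\sqrt{\frac{qd'T}{\bar g}} .$$

*Proof.* Let $\beta^c$ be $\beta$ with coordinate $c$ negated. Let $\mathrm{TV}(\beta,c)$ be the total variation distance between the laws of the interaction under $\beta$ and $\beta^c$. By the chain rule, their Kullback–Leibler divergence is $2\theta^2\,\mathbb E_\beta\sum_tJ(S_t)_{cc}$. By Pinsker's inequality, Jensen's inequality and (H2), the average of $\mathrm{TV}(\beta,c)$ over $\beta$ and $c$ is at most $\theta\sqrt{T\bar g/d'}=\frac12$.

Condition on $C_t$ and fix $c\in C_t$. The sign $b_{jc}$ is a randomized function of the first $t-1$ rounds, whose law is unaffected by this conditioning. Its error probabilities under $\beta$ and $\beta^c$ therefore sum to at least $1-\mathrm{TV}(\beta,c)$.

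Each $c$ belongs to $C_t$ with probability $q/d'$, so $b_j$ has at least $q/4$ wrong signs in expectation. By (H1), each round has expected regret at least $M\theta\sqrt q/2$. Sum over $t$. ∎

Some fixed $\beta$ and some fixed sequence $(C_t)$ attain the average, so the lemma yields an oblivious problem.

For $b\in\{\pm1\}^{C_t}$, let $x(b)$ have entries $b_c/\sqrt q$ on $C_t$ and zeros elsewhere. Let $p_1,\dots,p_k$ be orthonormal eigenvectors of $D$, ordered like the eigenvalues. In every construction below, $\bar g\ge1/(\sigma^2+\lambda_1)$. Thus $T\ge T_0$ implies $\theta\sqrt{d'}\le\frac14$, and Assumption 1 holds.

Except in (iii), we take $d'=d$. Then (H1) holds with equality, where $b_j$ is the sign vector of the $j$-th item, and (H2) follows from a bound on $\operatorname{tr}J(S)$ that holds for every feasible $S$.

**(i) The term $\sigma^2dm$, in class rep.** This is the instance of Takemura et al. (2021). Let $q=d$ and offer $m$ copies of each item $(x(b),0)$. Then $M=m$ and $\bar g=m/\sigma^2$, so
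$$\mathbb ER(T)\ge\tfrac14\sigma d\sqrt{mT}.$$

**(ii) The terms $\lambda_1m^2$ and $m\Lambda_d$, in class rep.** Choose $q\le d$ with $\lambda_q>0$, and write $C_t=\{c_1<\dots<c_q\}$. Offer $m$ copies of each item $(x(b),z(b))$, where $z(b)=q^{-1/2}\sum_{j\le q}b_{c_j}p_j$.

For every bundle, $V_S\succeq\lambda_qZ_SZ_S^\top=\lambda_qX_SX_S^\top$. Hence $\operatorname{tr}J(S)\le\operatorname{rank}(X_S)/\lambda_q$, and we may take $\bar g=\min(m,q)/\lambda_q$. With $M=m$,
$$\mathbb ER(T)\ge\frac m4\sqrt{\frac{q\lambda_q\,dT}{\min(m,q)}} .$$
The choice $q=1$ gives $\frac m4\sqrt{\lambda_1dT}$. Since $\Lambda_d\le\log(ed)\max_{q\le d}q\lambda_q$, a maximizing $q$ gives at least $\frac14\sqrt{m\Lambda_d\,dT/\log(ed)}$.

**(iii) The term $\lambda_1d$, in class top.** For $d=1$ this term is covered by (ii), so let $d\ge2$. Put $q=d'=d-1$, $\beta_d=\frac12$ and $\bar g=2/\lambda_1$. Offer one *cube item* $(x(b),p_1)$ for each $b$. Also offer $m-1$ items with $z=0$ and with $x$ equal to the last standard basis vector. These have mean $\frac12$, while cube items have means in $[-\frac14,\frac14]$.

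Every bundle contains some number $n\ge1$ of cube items. Its regret is at least the gap between its first cube item and the best cube item, plus $(n-1)/4$. So (H1) holds with $M=1$.

Only cube items contribute to $\sum_{c\le d'}J(S_t)_{cc}$. If $n=1$, this sum is at most $1/\lambda_1$. If $n\ge2$, it is at most $n/\sigma^2\le8\,\texttt{regret}(t)/\sigma^2$. Hence one of two cases occurs:

- $\mathbb ER(T)\ge\sigma^2T/(8\lambda_1)$, which is at least $\frac d4\sqrt{\lambda_1T}$ because $T\ge4d^2\lambda_1^3/\sigma^4$;
- (H2) holds, and Lemma 8 gives $\mathbb ER(T)\ge\frac{d-1}4\sqrt{\lambda_1T/2}$.

In both cases, $\mathbb ER(T)\ge\frac d{12}\sqrt{\lambda_1T}$.

**(iv) The term $d\Lambda_m$, in class mat.** Let $q=d$ and $a_j=\lambda_j/\lambda_1$. A bundle takes one item from each of $m$ parts. Part $j$ consists of the items $(a_jx(b),p_j)$, or of the single item $(0,0)$ if $\lambda_j=0$.

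The matrix $V_S$ is diagonal, so
$$\operatorname{tr}J(S)\le\sum_{j\le m:\,\lambda_j>0}a_j^2/\lambda_j=\Lambda_m/\lambda_1^2=:\bar g .$$
With $M=\Lambda_m/\lambda_1$, we obtain $\mathbb ER(T)\ge\frac d4\sqrt{\Lambda_mT}$.

**(v) The term $\lambda_1dm^2$, in class arb.** This is essentially the instance of Lee et al. (2024). Let $q=d$ and offer $m$ copies of each item $(x(b),p_1)$. Allow only bundles made of copies of a single item. Then $\operatorname{tr}J(S)=m/(m\lambda_1+\sigma^2)\le1/\lambda_1=:\bar g$. With $M=m$,
$$\mathbb ER(T)\ge\tfrac14md\sqrt{\lambda_1T}.$$

Each construction also belongs to every larger class. For a given class, the largest applicable bound is at least the average of the applicable bounds. This proves Theorem 6.

For Proposition 7, use the items of (v) and make every subset feasible. This problem is in class rep, and its optimal bundle is unchanged. An index rule always plays the $m$ copies of a single item, so the bound in (v) applies to it. ∎
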